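# DEGENERATE U-STATISTICS AND MINIMAX RATES FOR POLYNOMIALLY MIXING RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary sequence in $[0,1)^d$ whose marginal density $f$ is bounded and lies in a ball of the Besov space $B_2^{s,\infty}$. The only assumption on the dependence is that the mixing coefficients are at most $Aj^{-a}$, with $a>1$. For all such $a$ and all $s>0$ we find the exponents of the minimax rates, in probability, for testing uniformity in $L_2$ and for estimating $\int f^2$. This is done under strong mixing and under β mixing. A split-sample U-statistic, tuned to $a$ and $s$, attains the exponents. The testing exponent of independent sampling survives if and only if $a\geqslant2$. For $1<a<2$, root-$n$ estimation is possible if and only if $s\geqslant ad/(6a-4)$. Strong mixing has a strictly worse exponent than β mixing for some $s$ if and only if $a<(1+\sqrt5)/2$.

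**2020 AMS Mathematics Subject Classification:** Primary: 62G20; Secondary: 62G10, 62C20, 60G10.

**Key words and phrases:** Besov space, goodness of fit, Hoeffding decomposition, minimax rate, quadratic functional, strong mixing, U-statistic.

## 1. INTRODUCTION

This paper asks how much of the statistical value of a second order degenerate U-statistic is left when the observations are only known to be mixing. For independent observations from a density $f$ of smoothness $s$ in dimension $d$, such statistics detect departures from uniformity of size $n^{-2s/(4s+d)}$, which are too small to be estimated (Ingster [10]). They also estimate $\int f^2$ at the rate $n^{-1/2}$ once $s\geqslant d/4$ (Bickel and Ritov [2], Laurent [12]). Both facts rest on a cancellation. For the kernel of a projection of rank $K$, the degenerate term is of order $\sqrt K/n$, although the integrated variance of the corresponding density estimator is of order $K/n$.

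Sancetta [16] studied degenerate terms under strong mixing, where the coupling used by Arcones and Yu [1] for β mixing is unavailable. He expands the kernel in wavelets and uses moments of partial sums, assuming $\alpha_j=O(j^{-m})$ for order $m$. This gives the right power of $n$ for fixed smooth kernels, but it does not capture the cancellation. Dehling and Wendler [4] also treat fixed kernels under strong mixing. Kernels that change with $n$ have been studied under stronger conditions: β mixing (Fan and Li [8], Fan and Ullah [9]), $m$-dependence (Källberg and Seleznjev [11]) and uniform ergodicity (Duchemin et al. [7]). We know of no published minimax result for these two problems under a polynomial mixing rate alone.

We find the minimax exponents for bounded densities in an $L_2$ Besov ball, when the mixing coefficients are at most $Aj^{-a}$ and $a>1$. Throughout this range, density estimation is as easy as under independence (Viennet [17], Rio [15]). The second order problems have two further thresholds.

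The first is $a=2$, which is Sancetta's condition for $m=2$. Below it, no test achieves the independent rate. The smoothness needed for root-$n$ estimation rises from $d/4$ to $d/2$ as $a$ decreases from 2 to 1.

The second is the golden ratio. Below it, and for sufficiently rough densities, strong mixing costs a power of $n$ more than β mixing with the same coefficients. In that range no method can make up for the missing coupling.

The upper bounds use a strong mixing version of Viennet's variance inequality, which we obtain from Grothendieck's theorem. For rough densities we also apply a pathwise martingale inequality (see Rakhlin and Sridharan [14]) alternately backwards and forwards in time. One lower bound combines Ingster's prior with a Markov chain that holds its value, in the spirit of Doukhan et al. [6]. The other uses a sequence in which some near coincidences between distant observations are suppressed and then restored in rare bursts.

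Section 2 gives the definitions and the results, and Section 3 gives the proofs.

## 2. DEGENERATE U-STATISTICS UNDER POLYNOMIAL MIXING

We write $\|\cdot\|_2$ for the norm of $L_2([0,1)^d)$ with Lebesgue measure, and $|\cdot|$ for the norm of any Euclidean space or the cardinality of a set. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters $a,A,d,s,L,M,\eta$. The symbol $\lessapprox$ also allows a fixed power of $\log n$.

**2.1. Definition and notation for the U-statistic.** Let $(X_i)_{i\in\mathbb Z}$ be stationary, with values in $[0,1)^d$ and marginal density $f$. Let $K$ be a power of $2^d$, and divide the cube into $K$ equal dyadic cubes, called *cells*. Put $r:=\lfloor s\rfloor+1$. Let $\Pi_K$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on each cell, and let $h_K$ be its kernel. For $n$ a power of two, set $I':=\{1,\dots,n\}$, $I'':=\{2n+1,\dots,3n\}$ and
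$$\mathcal U_{n,K}:=\frac1{n^2}\sum_{i\in I'}\sum_{j\in I''}h_K(X_i,X_j).$$
Hoeffding's decomposition reads
$$\mathcal U_{n,K}=\|\Pi_Kf\|_2^2+\mathcal L_{n,K}+\mathcal D_{n,K},\qquad \mathcal L_{n,K}:=\frac1n\sum_{i\in I'\cup I''}\big(\Pi_Kf(X_i)-\mathbb E\,\Pi_Kf(X_i)\big),\tag{2.1}$$
where $\mathcal D_{n,K}$ is the degenerate term.

**2.2. Densities in Besov spaces.** Let $|f|_s:=\sup_{h\neq0}|h|^{-s}\|\triangle_h^rf\|_2$, where the $r$-th difference is integrated over the points at which it is defined. Fix $L>0$ and $M>1$, and let $\mathfrak F$ be the set of densities with $f\leqslant M$ and $|f|_s\leqslant L$. We use the standard bound (DeVore and Popov [5])
$$\|f-\Pi_Kf\|_2\lesssim K^{-s/d},\qquad f\in\mathfrak F.\tag{2.2}$$

**2.3. Dependence condition.** The strong mixing coefficient $\alpha_j$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over $E\in\sigma(X_i,i\leqslant0)$ and $F\in\sigma(X_i,i\geqslant j)$. The coefficient $\beta_j$ is the total variation distance between the joint law of these two half-sequences and the product of their laws.

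Fix $A>0$ and $a>1$. Let $\mathcal P_\alpha$ be the set of stationary laws with $f\in\mathfrak F$ and $\alpha_j\leqslant Aj^{-a}$ for all $j\geqslant1$. Define $\mathcal P_\beta\subset\mathcal P_\alpha$ in the same way with $\beta_j$. Joint densities need not exist. We write $Z_n=O_{\mathbb P}(z_n)$ *on* $\mathcal P$ if $\limsup_n\sup_{\mathcal P}\Pr(|Z_n|>Tz_n)\to0$ as $T\to\infty$.

**2.4. Statement of the results.** Define
$$\bar a:=\min(a,2),\qquad\gamma:=\frac{a(a+1)}{2a+1},\qquad R=R(n,K):=\min\bigg\{\frac{K^{1/\bar a}}n,\ \Big(\frac{\sqrt K}n\Big)^{2\bar a/(\bar a+2)}\bigg\}.$$
For $a\geqslant2$ we have $R=\sqrt K/n$, as under independence.

**THEOREM 2.1.** *Suppose that $a>1$, $a\neq2$ and $K=K_n\leqslant n^2$. Then:*

(i) *$\mathcal D_{n,K}=O_{\mathbb P}(R)$ on $\mathcal P_\beta$;*

(ii) *$\mathcal D_{n,K}=O_{\mathbb P}(R)$ on $\mathcal P_\alpha$ if $K\leqslant n^{1+a^2/4}$;*

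(iii) *$\mathcal D_{n,K}=O_{\mathbb P}\big(n^\eta(R+Kn^{-1-\gamma})\big)$ on $\mathcal P_\alpha$ for every $\eta>0$.*

Now consider arbitrary procedures based on $X_1,\dots,X_n$. Let $\varepsilon_n(\mathcal P)$ be the infimum of the $\varepsilon$ for which some test of $f=1$ against $\|f-1\|_2\geqslant\varepsilon$ has both error probabilities at most $1/4$ throughout $\mathcal P$. Let $e_n(\mathcal P)$ be the infimum of the $e$ for which some estimator is within $e$ of $\int f^2$ with probability at least $3/4$ throughout $\mathcal P$. With $\sigma:=d/s$, put
$$\tau_\beta:=\min\Big\{2+\frac\sigma{\bar a},\ 1+\frac2{\bar a}+\frac\sigma2\Big\},\qquad\tau_\alpha:=\max\Big\{\tau_\beta,\ \frac{2+\sigma}{1+\gamma}\Big\}.$$

**THEOREM 2.2.** *Let $a>1$ and $s>0$, and let $(\mathcal P,\tau)$ be $(\mathcal P_\alpha,\tau_\alpha)$ or $(\mathcal P_\beta,\tau_\beta)$. Then*
$$\varepsilon_n(\mathcal P)=n^{-1/\tau+o(1)},\qquad e_n(\mathcal P)=n^{-\min(1/2,\,2/\tau)+o(1)}.$$
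*If $a\neq2$, the exact orders $\varepsilon_n\asymp n^{-1/\tau}$ and $e_n\asymp n^{-1/2}+n^{-2/\tau}$ hold for $\mathcal P_\beta$. They hold for $\mathcal P_\alpha$ if, in addition, $a>2$ or $s\geqslant d/10$; in these cases $\tau_\alpha=\tau_\beta$.*

REMARK 2.1. All the upper bounds are attained by $\mathcal U_{n,K}$ with $K\asymp n^{\sigma/\tau}$. The deletion of observations in Section 3 is only a device of the proof.

REMARK 2.2. We do not determine the factor $n^{o(1)}$ in the remaining cases. Nor do we treat $a\leqslant1$ or adaptation to unknown $a$ and $s$.

**2.5. Application: the price of dependence.** The exponent of independent sampling is $\tau=2+\sigma/2$. Note that $\tau_\beta\leqslant4$ if and only if $\sigma\leqslant6-4/\bar a$. If $\gamma\geqslant1$, then $(2+\sigma)/(1+\gamma)<\tau_\beta$ for every $\sigma$. If $\gamma<1$, the reverse inequality holds for large $\sigma$. Finally, $\gamma<1$ means $a^2<a+1$. Theorem 2.2 therefore gives the following.

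**COROLLARY 2.1.** *Let $a>1$.*

(i) *For either class and any $s$, the testing exponent is that of independent sampling if and only if $a\geqslant2$.*

(ii) *For either class and $a\neq2$, $e_n=O(n^{-1/2})$ if and only if $s\geqslant\bar ad/(6\bar a-4)$.*

(iii) *If $a\geqslant(1+\sqrt5)/2$, the two classes have the same exponents for every $s$. If $a<(1+\sqrt5)/2$ and $s/d$ is small enough, both rates are slower on $\mathcal P_\alpha$ than on $\mathcal P_\beta$ by a power of $n$.*

## 3. PROOF

We use Grothendieck's theorem in the following form (see Pisier [13], Section 2). Let $B$ be a bounded bilinear form on the real bounded measurable functions of two measurable spaces. Then there are positive linear functionals $\mu,\nu$ with $\mu(1)=\nu(1)=1$ such that $|B(u,v)|\leqslant2\|B\|\,\mu(u^2)^{1/2}\nu(v^2)^{1/2}$. The covariance between a past and a future at lag $j$ has norm at most $4\alpha_j$, so
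$$|\mathrm{Cov}(u,v)|\leqslant8\alpha_j\,\mu(u^2)^{1/2}\nu(v^2)^{1/2}.\tag{3.1}$$
Summing over coordinates gives a known inequality for random vectors $U,V$ separated by lag $j$ (cf. Dehling and Philipp [3]):
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\leqslant8\alpha_j\sup|U|\,\sup|V|.\tag{3.2}$$
For matrices we use the Hilbert–Schmidt norm.

We regard the range of $\Pi_K$ as a Euclidean space, and write $u_c$ for the restriction of its element $u$ to the cell $c$. Let $c_i$ be the cell containing $X_i$. The vector $Y_i:=K^{-1/2}h_K(X_i,\cdot)$ is supported on $c_i$, and $|Y_i|\lesssim1$. If $S',S''$ are the sums of $Y_i-\mathbb EY_i$ over $I',I''$, then
$$\mathcal D_{n,K}=Kn^{-2}\langle S',S''\rangle .$$
For a set $G$ of indices, $N_G\in\mathbb R^K$ has coordinates $N_G(c):=|\{i\in G:c_i=c\}|$. Put $\Theta:=Rn^2/K$.

Until the last paragraph of the section, $a\neq2$ and $K\leqslant n^2$. Lemmata 3.1–3.6 give the upper bounds, and Lemmata 3.7–3.9 the lower bounds.

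**LEMMA 3.1.** *For each law in $\mathcal P_\alpha$ there are weights $Q_c\geqslant0$ with $\sum_cQ_c\lesssim1$ such that, for all bounded $g$ and all $l$,*
$$\mathrm{Var}\sum_{i=1}^lg(X_i)\leqslant l\sum_cQ_c\sup_cg^2.\tag{3.3}$$
*There is a set $\mathcal B$ of at most $KR$ cells such that $\bar Q:=(\sum_{c\notin\mathcal B}Q_c^2)^{1/2}\lesssim nR/K$.*

Proof of Lemma 3.1. Fix $j\geqslant1$. By (3.1), there is a probability $\pi$ on the cells such that, for every bounded $g$,
$$|\mathrm{Cov}(g(X_0),g(X_j))|\leqslant8\alpha_j\sum_c\pi(c)\sup_cg^2 .$$
Let $H$ be the union of the cells with $\alpha_j\pi(c)>1/K$. Then $\Pr(X_0\in H)\leqslant M\alpha_j$. Apply the display to $\tilde g:=g1_{H^c}$, and note that
$$|g(x)g(y)-\tilde g(x)\tilde g(y)|\leqslant\big(g(x)^2+g(y)^2\big)1\{x\in H\text{ or }y\in H\}.$$
Integrate this against the law of $(X_0,X_j)$ and against the product of its marginals. We obtain
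$$|\mathrm{Cov}(g(X_0),g(X_j))|\leqslant\sum_cq_j(c)\sup_cg^2,\qquad q_j(c)\lesssim1/K,\qquad\sum_cq_j(c)\lesssim\alpha_j .$$
Hence (3.3) holds with $Q_c:=M/K+2\sum_jq_j(c)$.

Any $k$ of these weights have sum $\lesssim k/K+\sum_j\min(k/K,j^{-a})\lesssim(k/K)^{1-1/a}$. So the $k$-th largest is $\lesssim K^{-1}(K/k)^{1/a}$. Let $\mathcal B$ consist of the $\lfloor KR\rfloor$ cells of largest weight. If $a>2$, then $K\bar Q\lesssim\sqrt K=nR$. If $a<2$, then
$$K\bar Q\lesssim K^{1/a}(\lfloor KR\rfloor+1)^{1/2-1/a}\leqslant\min\{K^{1/a},\sqrt K\,R^{1/2-1/a}\}\leqslant nR.\qquad\blacksquare$$

**LEMMA 3.2.** *On $\mathcal P_\beta$, $\mathcal D_{n,K}=O_{\mathbb P}(R)$. On $\mathcal P_\alpha$,*
$$\mathcal D_{n,K}=O_{\mathbb P}(R+Kn^{-1-a/2}),\qquad\mathbb E|\mathcal L_{n,K}|\lesssim\min\{n^{-1/2},\ R+\sqrt R\,\|f-1\|_2\}.$$

Proof of Lemma 3.2. Let $S'_*,S''_*$ be the restrictions of $S',S''$ to the cells outside $\mathcal B$. Then
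$$|\langle S',S''\rangle|\leqslant|\langle S'_*,S''_*\rangle|+\sum_{c\in\mathcal B}|S'_c||S''_c| .$$
By (3.3), the covariance operator of $S'$ is dominated by a constant times the operator that multiplies $u_c$ by $nQ_c$. Each cell carries a bounded number of dimensions. Hence $\mathbb E|S'|^2\lesssim n$ and $|\mathbb E\,S'_*\otimes S'_*|\lesssim n\bar Q\lesssim\Theta$. Also $\mathbb E|S'_c|\lesssim n/K$. If $S'$ and $S''$ were independent, we would therefore have
$$\mathbb E\langle S'_*,S''_*\rangle^2\lesssim\Theta^2,\qquad\mathbb E\sum_{c\in\mathcal B}|S'_c||S''_c|\lesssim\Theta.\tag{3.4}$$
Passing to independent copies changes probabilities by at most $\beta_n$, which proves the first claim.

On $\mathcal P_\alpha$, replace each of $S',S''$ by zero when its squared norm exceeds $Tn$. This happens with probability $\lesssim1/T$. Apply (3.2) to the tensor squares of $S'_*,S''_*$, and to the vectors $(|S'_c|)_{c\in\mathcal B}$, $(|S''_c|)_{c\in\mathcal B}$. This gives (3.4) with the extra terms $\alpha_nT^2n^2$ and $\alpha_nTn$, and the second claim follows.

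In $\mathcal L_{n,K}$ we may replace $\Pi_Kf$ by $g:=\Pi_K(f-1)$. It satisfies $|g|\lesssim1$ and $\sup_cg^2\lesssim K\int_cg^2$. The bound $n^{-1/2}$ follows from (3.3). The cells in $\mathcal B$ contribute $\lesssim R$ in absolute mean. By (3.3), the others contribute a term of variance $\lesssim K\bar Q\|g\|_2^2/n\lesssim R\|f-1\|_2^2$. ∎

The next four lemmata improve $a/2$ to $\gamma$. In them the law belongs to $\mathcal P_\alpha$, and we assume
$$1<a<2,\qquad n^{1+a^2/4}\leqslant K\leqslant n^2.\tag{3.5}$$
Then $R=(\sqrt K/n)^{2a/(a+2)}\geqslant n^{-a(2-a)/4}\geqslant n^{-1/4}$. Let $b$ be the least power of two with $b\geqslant n^{(a+1)/(2a+1)}$. This choice gives
$$b^{-a}\asymp(bn^{-1-a})^{1/2}\asymp n^{-\gamma}.\tag{3.6}$$
For large $n$ we also have
$$n/K\leqslant R,\qquad b/n\leqslant R,\qquad R^{-5/2}\leqslant b.\tag{3.7}$$
The last inequality uses $5a(2-a)/8\leqslant(a+1)/(2a+1)$. Indeed, the two sides are separated by $5/8$ when $a\leqslant3/2$, and by $1/2$ when $a\geqslant3/2$.

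A *dyadic interval* is a set $\{kl+1,\dots,(k+1)l\}$ with $l$ a power of two.

**LEMMA 3.3.** *Every dyadic interval $I$ with $b\leqslant|I|\leqslant n$ has a random subset $I^\circ$, depending only on $(X_i)_{i\in I}$, with the following properties. First, $\mathbb E|I\setminus I^\circ|\lessapprox R|I|$. Second, $c_i\notin\mathcal B$ for $i\in I^\circ$. Third, $\langle N_{J\cap I^\circ},N_I\rangle\lessapprox b$ for every dyadic $J\subset I$ of length $b$.*

Proof of Lemma 3.3. Put $m_i:=N_I(c_i)$. By (3.2), $\Pr(c_i=c_j)\leqslant M/K+8\alpha_{|i-j|}$ for $i\neq j$. Thus $\mathbb Em_i\lesssim1$. We delete indices in three steps.

*Step 1.* Delete $i$ if $c_i\in\mathcal B$ or $m_i>1/R$. This has probability $\lesssim R$.

*Step 2.* Let $H:=\lceil4R^{-3/2}\rceil$. Delete a remaining $i$ if $c_i=c_j$ for some $j\in I$ with $|i-j|>H$. For such a pair, take the power of two $l$ with $2l<|i-j|\leqslant4l$. Then $i$ and $j$ lie in nonadjacent dyadic intervals $J,J'$ of length $l$, and each $J$ has boundedly many partners $J'$.

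Let $u$ be $N_J$ with the entries above $1/R$ set to zero, and let $v$ be the indicator of the support of $N_{J'}$. The pair $J,J'$ causes at most $\langle u,v\rangle$ deletions. Since $|u|^2\leqslant l/R$ and $|v|^2\leqslant l$, (3.2) gives $\mathbb E\langle u,v\rangle\lesssim l^2/K+l^{1-a}R^{-1/2}$. Summing over $J,J'$ and $l$, the mean number of deletions is
$$\lesssim|I|\,(n/K+H^{-a}R^{-1/2})\lesssim R|I| .$$

*Step 3.* Each remaining $i$ has $m_i\leqslant\bar m_i:=|\{j\in\mathbb Z:|j-i|\leqslant H,\ c_j=c_i\}|$, and $\mathbb E\bar m_i\leqslant C_0$ for a constant $C_0$. Take each dyadic $J\subset I$ of length $b$ and each power of two $k\leqslant1/R$. Among the remaining $i\in J$ with $m_i\geqslant k$, keep only the first $\lceil2C_0b/k\rceil$.

This deletes at most $(Z-2C_0b/k)_+$ indices, where $Z:=|\{i\in J:\bar m_i\geqslant k\}|$ has mean at most $C_0b/k$. The indicators in $Z$ have covariances at most $C_0/k$, and at most $\alpha_{j-2H}$ at lag $j>2H$. As $k\leqslant H$, we get $\mathrm{Var}\,Z\lesssim bH/k$. By (3.7),
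$$\mathbb E(Z-2C_0b/k)_+\leqslant\frac{k\,\mathrm{Var}\,Z}{C_0b}\lesssim H\lesssim Rb .$$
There are $O(\log n)$ values of $k$. The set $I^\circ$ of survivors satisfies $\sum_{i\in J\cap I^\circ}m_i\leqslant\sum_k2k\lceil2C_0b/k\rceil\lessapprox b$. ∎

For a dyadic $J\subset I$ of length $l\geqslant b$, define
$$S_J^I:=\sum_{i\in J\cap I^\circ}Y_i-l\,\mathbb EY_0,\qquad\text{so that}\qquad|(S_J^I)_c|\lesssim N_{J\cap I^\circ}(c)+l/K.\tag{3.8}$$
Let $J$ run over the dyadic subintervals of $I$ of length $l$. By Lemma 3.3, the Gram matrices of the vectors $N_{J\cap I^\circ}$ and of the uncentered sums in (3.8) have absolute row sums $\lessapprox l$. Also $|\mathbb EY_0|\lesssim K^{-1/2}\leqslant n^{-1/2}$. Hence, for every real vector $h=(h_J)$,
$$\Big|\sum_Jh_JN_{J\cap I^\circ}\Big|+\Big|\sum_Jh_JS_J^I\Big|\lessapprox\sqrt l\,|h|.\tag{3.9}$$
Write $U_J:=S_J^{I'}$ and $V_{J'}:=S_{J'}^{I''}$, and put
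$$\Phi(l,l'):=\mathbb E\Big(\sum_{J,J'}\langle U_J,V_{J'}\rangle^2\Big)^{1/2},$$
where $J\subset I'$ and $J'\subset I''$ are dyadic of lengths $l$ and $l'$. We bound $\Phi(b,b)$ and then work up to $\Phi(n,n)$.

**LEMMA 3.4.** *We have $\Phi(b,b)\lessapprox\Theta+n^{1-\gamma}$.*

Proof of Lemma 3.4. Write $\hat N_J$ for $N_{J\cap I^\circ}$, where $I$ is the half, $I'$ or $I''$, that contains $J$. By (3.8),
$$|\langle U_J,V_{J'}\rangle|\lesssim\langle\hat N_J,\hat N_{J'}\rangle+b^2/K.$$
The last term contributes $nb/K\leqslant\Theta$ to $\Phi(b,b)$.

Let $T',T''$ be the sums of $\hat N_J\otimes\hat N_J$ over the two halves, so that $\sum\langle\hat N_J,\hat N_{J'}\rangle^2=\langle T',T''\rangle$. The matrix $T'$ has rank at most $n/b$, and its operator norm is $\lessapprox b$ by (3.9). Thus $|T'|\lessapprox\sqrt{nb}$.

The entries of $\mathbb ET'$ are nonnegative and vanish in the rows and columns of $\mathcal B$. They are at most those of $(n/b)\,\mathbb E\,N_J\otimes N_J$. By (3.3),
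$$|\mathbb ET'|\lesssim(n/b)(b\bar Q+b^2/K)\lesssim\Theta.$$
The same bounds hold for $T''$. Now (3.2) gives $\mathbb E\langle T',T''\rangle\lessapprox\Theta^2+n^{1-a}b$, and we apply (3.6). ∎

The following is a standard regret bound (see, e.g., [14]). We include its proof.

**LEMMA 3.5.** *For Euclidean vectors $x_1,\dots,x_m$ there are vectors $h_k$ in the unit ball, with $h_k$ a measurable function of $x_1,\dots,x_{k-1}$, such that*
$$\Big|\sum_kx_k\Big|\leqslant3\Big(\sum_k|x_k|^2\Big)^{1/2}+\sum_k\langle h_k,x_k\rangle .$$

Proof of Lemma 3.5. Skip the zero vectors, and let $s_k^2:=\sum_{i\leqslant k}|x_i|^2$. Put $h_1:=0$, and let $h_{k+1}$ be the projection of $h_k+x_k/s_k$ onto the unit ball. For $|u|\leqslant1$,
$$\langle u-h_k,x_k\rangle\leqslant\frac{s_k}2\big(|u-h_k|^2-|u-h_{k+1}|^2\big)+\frac{|x_k|^2}{2s_k}.$$
By summation by parts, the first terms sum to at most $2s_m$. The second terms sum to at most $s_m$. Take the supremum over $u$. ∎

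**LEMMA 3.6.** *For powers of two with $b\leqslant l\leqslant l_1\leqslant n$ and $b\leqslant l'\leqslant n$,*
$$\Phi(l_1,l')-6\Phi(l,l')\lessapprox\Theta+nl^{-a}\big(1+\sqrt{l'/l}\big).$$
*The same holds with the two arguments of $\Phi$ interchanged.*

Proof of Lemma 3.6. Let $J\subset I'$ have length $l$, and let $J'\subset I''$ have length $l'$.

*Control over the deletions.* We first replace $U_J$ by $\tilde U_J:=S_J^J$, which depends only on the observations in $J$. Let $G$ be the symmetric difference of $(I')^\circ$ and $\bigcup_JJ^\circ$, and put $v(c):=\sum_{J'}|(V_{J'})_c|$. Lemma 3.3, (3.8) and (3.9) give
$$\mathbb E|G|\lessapprox Rn,\qquad|N_G|\lessapprox n/\sqrt l,\qquad\mathbb Ev(c)\lesssim n/K,\qquad|v|\lessapprox\sqrt n .$$
The vectors $N_G$ and $v$ depend on different halves. By (3.2),
$$\mathbb E\sum_{J,J'}|\langle U_J-\tilde U_J,V_{J'}\rangle|\lesssim\mathbb E\langle N_G,v\rangle\lessapprox\Theta+n^{1-a}\sqrt{n/l}\leqslant\Theta+nl^{-a}.$$
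Each vector $U$ at length $l_1$ is a sum of vectors $U_J$. So this display bounds the effect of the replacement on both $\Phi(l,l')$ and $\Phi(l_1,l')$.

*Control over the sum.* Consider matrices whose rows are indexed by the dyadic subintervals of $I'$ of length $l_1$, and whose columns are indexed by the $J'$. Let $x_J$ have the entries $\langle\tilde U_J,V_{J'}\rangle$ in the row containing $J$, and zeros elsewhere. After the replacement, $\Phi(l_1,l')$ becomes $\mathbb E|\sum x_J|$ and $\Phi(l,l')$ becomes $\mathbb E(\sum|x_J|^2)^{1/2}$.

Apply Lemma 3.5 separately to the even and the odd intervals $J$, ordered from right to left. Then $\langle h_J,x_J\rangle=\langle\tilde U_J,W_J\rangle$, where $W_J$ is a linear combination of the $V_{J'}$ whose coefficient vector has norm at most one. The vector $W_J$ depends only on observations more than $l$ steps after $J$. Moreover,
$$|\tilde U_J|\lessapprox\sqrt l,\qquad|W_J|\lessapprox\sqrt{l'},\qquad\sum_c|(\mathbb E\tilde U_J)_c|\lesssim\mathbb E|J\setminus J^\circ|\lessapprox Rl,\qquad\mathbb E|(W_J)_c|\lesssim n/K.$$
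By (3.2), $\mathbb E\langle\tilde U_J,W_J\rangle\lessapprox Rln/K+l^{-a}\sqrt{ll'}$. Summing over the $n/l$ intervals proves the first claim. For the second, exchange the halves and order the intervals of $I''$ from left to right. ∎

We turn to the lower bounds, where $n$ is the full sample size and (3.5) is no longer assumed. Call $\varepsilon$ *undetectable in* $\mathcal P$ if there exist a law in $\mathcal P$ with $f=1$ and a mixture of laws in $\mathcal P$ with $\|f-1\|_2\geqslant\varepsilon$ whose restrictions to $X_1,\dots,X_n$ are at total variation distance less than $1/2$. Since $\int f^2=1+\|f-1\|_2^2$, this implies
$$\varepsilon_n(\mathcal P)\geqslant\varepsilon,\qquad e_n(\mathcal P)\geqslant\varepsilon^2/2.\tag{3.10}$$

Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\leqslant1$ and $\int\psi=0$. Let $\psi_c$ be its copy on the cell $c$, with the same height. For $t>0$ put $f_\xi:=1+t\sum_c\xi_c\psi_c$. Bounding $\triangle_h^r$ either by the function or by its $r$-th derivatives gives
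$$|f_\xi|_s\lesssim K^{s/d}\|f_\xi-1\|_2.\tag{3.11}$$

**LEMMA 3.7.** *Some $\varepsilon$ with $\varepsilon^2\asymp\min\{K^{-2s/d},R\}$ is undetectable in $\mathcal P_\beta$.*

Proof of Lemma 3.7. Let $k:=K$ if $a>2$, and $k:=\lceil KR\rceil$ if $a<2$. Let $W$ be a union of $k$ cells, of volume $w:=k/K\geqslant R$. Let the $\xi_c$ be independent random signs on $W$ and zero elsewhere. Define $t$ by $wt^2=\theta\min\{K^{-2s/d},R\}$. For a small constant $\theta$, every $f_\xi$ belongs to $\mathfrak F$, and $\|f_\xi-1\|_2^2\asymp wt^2$.

For $f=1$ or $f=f_\xi$, take a stationary sequence $Z_i$ that is redrawn from $f$ with probability $1/\ell$ at each step, and otherwise keeps its value. Put $X_i:=Z_i$ if $Z_i\in W$. Otherwise let $X_i$ be a fresh uniform point outside $W$. Then $(X_i)$ is a Markov chain with marginal density $f$, and $\beta_j\leqslant2w(1-1/\ell)^j$. It belongs to $\mathcal P_\beta$ when $\ell:=\max(1,\theta'w^{-1/a})$ and the constant $\theta'$ is small. The choice of $k$ gives $\ell\sqrt k/n\gtrsim R$.

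Condition on the redrawing times and on which draws fall in $W$. Their law does not depend on $\xi$. The informative data are then $m$ independent points with density $f1_W/w$, where $\mathbb Em\leqslant w(1+n/\ell)$. Given $m$, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(1+\frac{t^2\|\psi\|_2^2}k\sum_c\xi_c\xi'_c\Big)^m\leqslant\exp\Big(\frac{m^2t^4}{2k}\Big),$$
where $\xi'$ is an independent copy of $\xi$. As $t^2\,\mathbb Em/\sqrt k\lesssim\theta$, the total variation distance is less than $1/2$ for small $\theta$. ∎

For the last two lemmata suppose that $\tau_\alpha>\tau_\beta$, so that $1<a<2$. Take $K\asymp n^{\sigma/\tau_\alpha}$. Then $K^{-2s/d}\asymp Kn^{-1-\gamma}\gtrsim R\geqslant\sqrt K/n$, whence $K\gtrsim n^{2\gamma}\geqslant n^{4/3}$. With $\theta$ a small constant, set
$$t:=\frac{K^{-s/d}}{\log^2n},\qquad\rho:=\frac{nt^2}K\asymp\frac{n^{-\gamma}}{\log^4n},\qquad b:=n^{(a+1)/(2a+1)},\qquad p:=\frac{\theta b^2}{n^2}.$$
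Let $\omega:=(a^2-a)/(4a+2)\in(0,1/5)$, and fix an integer $k_0\geqslant5/\omega$. Group the cells into $K_0\asymp n^{1+\omega}$ equal dyadic cubes, called *boxes*, each containing $K_1:=K/K_0$ cells. For large $n$,
$$\rho/p\leqslant n^{-2\omega},\qquad t^2/(pK_1)\lesssim n^{-\omega}.\tag{3.12}$$
Densities and $L_2$ norms on a box refer to its normalized Lebesgue measure.

*The hypotheses.* Let the $\xi_c$ be i.i.d., with finitely many values, all nonzero, and with the first $k_0$ moments of a standard normal variable. Gauss quadrature with an even number of nodes provides such a law. By (3.11), $f_\xi\in\mathfrak F$ for large $n$, and $\|f_\xi-1\|_2\asymp t$. For $x,y$ in the same box, define
$$\kappa_0(x,y):=t^2\big(1\{x,y\text{ lie in the same cell}\}-1/K_1\big),\qquad\kappa_1(x,y):=\kappa_0(x,y)+t^2\sum_c\psi_c(x)\psi_c(y).$$
Both kernels integrate to zero in each variable and take values in $[-t^2/K_1,2t^2]$. Both have operator norm at most $t^2/K_1$ on $L_2$ of the box. Below, $(f,\kappa)$ is $(1,\kappa_0)$ under the null and $(f_\xi,\kappa_1)$ under the alternative.

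*The environment.* This has the same law under all hypotheses. Give the integers i.i.d. labels $z_i$, uniform on the boxes. Independently, divide $\mathbb Z$ into *blocks* by cutting between consecutive integers, independently with probability $1/b$. For each unordered pair of distinct blocks $I,J$, draw an independent centered variable
$$\zeta_{IJ}=\begin{cases}-1&\text{with probability }1-p,\\(1-p)/p&\text{with probability }p.\end{cases}$$
Set $\zeta_{II}:=-1$. For $i\in I$ and $j\in J$, put $r_{ij}:=\zeta_{IJ}1\{|i-j|\leqslant n\}$.

Link $i$ and $j$ when $z_i=z_j$ and $|i-j|\leqslant n$. The connected components are *clusters*, and a cluster is *small* if it has at most $k_0$ elements. The cluster of a given index fails to be small with probability at most
$$(2k_0n/K_0)^{k_0}\lesssim n^{-5}.\tag{3.13}$$

*The observations.* Given the environment, $X_i$ lies in the box $z_i$, and different clusters are independent. In a cluster that is not small, the $X_i$ are independent with density $f$. In a small cluster $C$ they have joint density
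$$Z_C(x):=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}r_{ij}\kappa(x_i,x_j)\prod_{i\in C\text{ unmatched}}f(x_i),\tag{3.14}$$
where $\mathcal M$ runs over all partial matchings of $C$, including the empty one. The same formula defines $Z$ for subsets of $C$.

**LEMMA 3.8.** *For large $n$, this construction defines a stationary sequence with marginal density $f$. For $S\subset C$ we have $0<Z_{C\setminus S}\leqslant2Z_C$. If $\theta$ is small, the null law of $X_1,\dots,X_n$ is at total variation distance less than $1/2$ from the mixture of the alternatives.*

Proof of Lemma 3.8. By (3.12), the weights $w_{ij}:=r_{ij}\kappa(x_i,x_j)$ have uniformly vanishing negative parts, and $f\to1$ uniformly. Split each weight into its positive and negative parts, and expand (3.14). Since $|C|\leqslant k_0$,
$$Z_C=\sum_{\mathcal M}(1+o(1))\prod_{\{i,j\}\in\mathcal M}w_{ij}^+ .$$
This proves the inequalities. Integrating out $x_i$ turns $Z_C$ into $Z_{C\setminus\{i\}}$, because $\kappa$ integrates to zero. Hence $Z_C$ is a probability density with marginals $f$. Every box has $f$-probability $1/K_0$, so $X_i$ has density $f$. The construction is shift invariant.

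Consider the event that all clusters meeting $[1,n]$ are small and that $r_{ij}=-1$ for all $i,j\in[1,n]$. Its complement has probability $\lesssim p(n/b)^2+n^{-4}=\theta+n^{-4}$. On this event, the conditional density of the sample is a product of factors (3.14), one for each box, and different factors involve disjoint sets of the $\xi_c$. For at most $k_0$ points of one box, Wick's formula for Gaussian moments gives
$$\mathbb E_\xi\prod_if_\xi(x_i)=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}(\kappa_1-\kappa_0)(x_i,x_j).$$
Thus averaging over $\xi$ replaces $f_\xi$ by 1, and replaces the edge weight $-\kappa_1$ by $-\kappa_1+(\kappa_1-\kappa_0)=-\kappa_0$. The result is exactly the null density. ∎

**LEMMA 3.9.** *For large $n$, the null law and the alternative law for every fixed $\xi$ belong to $\mathcal P_\alpha$.*

Proof of Lemma 3.9. The families $(z_i,r_{ij})$ with indices in two disjoint half-lines are independent. Indeed, at most one block meets both half-lines, so the two families share no random $\zeta$. Whether the cluster of $i$ is small depends only on the labels within distance $k_0n$ of $i$. It follows that $\alpha_g=0$ for $g>2k_0n$.

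Fix $1\leqslant g\leqslant2k_0n$, and put $I^-:=(-\infty,0]$, $I^+:=[g,\infty)$ and $\bar b:=10b\log n$. Let $\mathcal G$ be the event that all clusters meeting $[-n,g+n]$ are small and that all blocks meeting it have length at most $\bar b$. By (3.13) and the geometric law of the blocks, $\Pr(\mathcal G^c)\lesssim n^{-4}$. Let $u$ and $v$ be indicator functions of the observations in $I^-$ and $I^+$, respectively.

*Expansion.* Given the environment, let $\mu^-$ be the law obtained by carrying out the construction on $I^-$ alone. For a finite $S\subset I^-$ that meets only small clusters of $I^-$, define a function $u_S$ of $(x_i)_{i\in S}$ as follows. Integrate $u$ in the other variables against $\mu^-$, with each $Z_C$ replaced by $Z_{C\setminus S}$. Then center the result in each remaining variable with respect to Lebesgue measure on its box. For other $S$ put $u_S:=0$. Define $v_T$ for $T\subset I^+$ in the same way.

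On $\mathcal G$, integrate out the observations between $I^-$ and $I^+$, and sort the terms of (3.14) by their edges from $I^-$ to $I^+$. This gives
$$\mathbb E(uv\mid\text{environment})=\sum_{\mathcal M}\Big(\prod_{(i,j)\in\mathcal M}r_{ij}1\{z_i=z_j\}\Big)\int u_S\,v_T\prod_{(i,j)\in\mathcal M}\kappa(x_i,x_j).\tag{3.15}$$
Here $\mathcal M$ runs over the matchings from $I^-$ to $I^+$ with edges of length at most $n$, and $S,T$ are its two sets of endpoints. The empty matching gives $u_\emptyset v_\emptyset$. Its factors are independent, so its contribution to $\mathbb E\,uv$ is $\mathbb Eu\,\mathbb Ev+O(n^{-4})$.

*A Bessel inequality.* With $C_1:=2^{k_0+1}$, we claim that in every environment
$$\sum_{|S|=k}\|u_S\|_2^2\leqslant C_1^k,\tag{3.16}$$
and likewise for $v$. Put $\phi_S:=u_S\prod_CZ_{C\setminus S}/Z_C$, the product being over the clusters that meet $S$. By construction and by Lemma 3.8,
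$$\int u\,\phi_S\,d\mu^-=\|u_S\|_2^2,\qquad\int\phi_S^2\,d\mu^-\leqslant2^k\|u_S\|_2^2 .$$
If a cluster meets $S$ but not $S'$, integrating over it shows that $\phi_S$ and $\phi_{S'}$ are orthogonal in $L_2(\mu^-)$. At most $2^{k_0k}$ sets meet exactly the same clusters as $S$. Hence, for any finite family of sets of size $k$,
$$\sum\|u_S\|_2^2\leqslant\Big\|\sum\phi_S\Big\|_{L_2(\mu^-)}\leqslant\Big(C_1^k\sum\|u_S\|_2^2\Big)^{1/2},$$
which proves (3.16).

*Averaging.* Call $\zeta_{IJ}$ *hidden* if $I$ meets $I^-$ but not $I^+$, and $J$ meets $I^+$ but not $I^-$. None of $\mathcal G$, $u_S$, $v_T$ depends on the hidden variables. Let $\mathcal H$ be generated by the blocks and the other $\zeta$. For $|\mathcal M|=k$, put
$$w_{\mathcal M}:=(t^2/K)^k\Big|\mathbb E\Big(\prod_{(i,j)\in\mathcal M}r_{ij}\,\Big|\,\mathcal H\Big)\Big|,\qquad\bar u_S^2:=\mathbb E(\|u_S\|_2^2\mid\mathcal H),\qquad\bar v_T^2:=\mathbb E(\|v_T\|_2^2\mid\mathcal H).$$
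The integral in (3.15) is at most $(t^2/K_1)^k\|u_S\|_2\|v_T\|_2$ in modulus. The labels on the two sides are independent and uniform. Conditioning on those in $S$ and $T$ and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\Big(\|u_S\|_2\|v_T\|_2\prod_{(i,j)\in\mathcal M}1\{z_i=z_j\}\,\Big|\,\mathcal H\Big)\leqslant K_0^{-k}\bar u_S\bar v_T .$$
Multiply (3.15) by $1_{\mathcal G}$, and average first over the hidden variables and then over the labels. The term of $\mathcal M$ becomes at most $w_{\mathcal M}\bar u_S\bar v_T$ in modulus.

Let $W_k$ be the largest sum of $w_{\mathcal M}$ over the matchings of size $k$ with a prescribed $S$ or a prescribed $T$. Set $W_k:=0$ if the blocks violate the condition in $\mathcal G$. From $2\bar u_S\bar v_T\leqslant\bar u_S^2+\bar v_T^2$ and (3.16), we obtain
$$\alpha_g\lesssim n^{-4}+\sum_{k\geqslant1}C_1^k\,\mathbb EW_k.\tag{3.17}$$

*Counting.* Each prescribed endpoint has at most $n$ partners, and $|r_{ij}|\leqslant1/p$. Thus $W_k\leqslant(\rho/p)^k$, and by (3.12) the terms with $k>k_0$ sum to $O(n^{-4})$. For $k\leqslant k_0$ there are two cases.

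Suppose that every edge of $\mathcal M$ carries a hidden variable. These variables are centered and independent. So $w_{\mathcal M}=0$ unless the edge at the first prescribed endpoint shares its pair of blocks with another edge. This forces $k\geqslant2$ and leaves at most $kn^{k-1}\bar b$ matchings. Since $\mathbb E\zeta^2\leqslant1/p$, each has $w_{\mathcal M}\leqslant(t^2/K)^kp^{1-k}$. Their total is at most
$$k(\rho/p)^{k-2}\rho^2\,\bar b/(np)\lesssim\rho^2(n/b)\log n .$$

Otherwise some edge has an endpoint in a block $I_0$ that meets both $I^-$ and $I^+$. This requires $g<\bar b$. Summing over the free endpoint of that edge gives a factor of at most
$$\Lambda:=(t^2/K)\,\bar b\sum_J|\zeta_{I_0J}|,$$
where $J$ runs over the blocks meeting $[-n,n]$. Every other edge gives a factor of at most $\rho/p\leqslant1$. The total is therefore at most $k\Lambda$. As $\mathbb E|\zeta|\leqslant2$ and the mean number of blocks is $\lesssim n/b$, we have $\mathbb E\Lambda\lesssim\rho\log n$.

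Substituting in (3.17),
$$\alpha_g\lesssim1\{g<\bar b\}\,\rho\log n+\rho^2(n/b)\log n+n^{-4}\lesssim\frac{1\{g<\bar b\}}{b^a\log^3n}+\frac1{n^a\log^7n}.$$
Since $a<2$, this is $o(g^{-a})$ uniformly in $g\leqslant2k_0n$. ∎

We can now prove the theorems.

Proof of Theorem 2.1. Part (i) is in Lemma 3.2. Comparing exponents shows that $Kn^{-1-a/2}\leqslant R$ whenever $K\leqslant\min(n^2,n^{1+a^2/4})$. So Lemma 3.2 also gives (ii), and it gives (iii) outside the range (3.5).

Assume (3.5), and let $0<\eta<1$. Applying Lemma 3.6 to each argument in turn, and using (3.6), we get
$$\Phi(l_1,l_1)-36\,\Phi(l,l)\lessapprox\Theta+n^{1-\gamma}\sqrt{l_1/l}.$$
We can pass from $b$ to $n$ in at most $\lceil1/\eta\rceil$ steps with $l_1/l\leqslant2n^\eta$. Lemma 3.4 then yields
$$\mathbb E|\langle U_{I'},V_{I''}\rangle|=\Phi(n,n)\lessapprox\Theta+n^{1-\gamma+\eta/2}.$$

It remains to restore the deleted sets $G'\subset I'$ and $G''\subset I''$. By (3.8),
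$$|\langle S',S''\rangle-\langle U_{I'},V_{I''}\rangle|\lesssim\langle N_{G'},N_{I''}\rangle+\langle N_{I'},N_{G''}\rangle+(|G'|+|G''|)\,n/K .$$
Since $\mathbb E|N_{I'}|^2\lesssim n$, the events $|N_{I'}|^2\leqslant Tn$ and $|N_{I''}|^2\leqslant Tn$ fail with probability $\lesssim1/T$. Each depends on one half only. By (3.2) and Lemma 3.3, the right-hand side restricted to these events has mean $\lessapprox\Theta+Tn^{1-a}$. As $\gamma<a$, multiplying by $K/n^2$ gives (iii). ∎

Proof of Theorem 2.2. First let $a\neq2$. For the upper bounds we may suppose that there are $3n$ observations with $n$ a power of two, since discarding data only changes constants.

Put $\varepsilon:=n^{-1/\tau}$, and let $K$ be the largest power of $2^d$ not exceeding $\varepsilon^{-\sigma}$. Then $K\leqslant n^2$ and $K^{-2s/d}\asymp\varepsilon^2$. By the definitions of the exponents, $R\lesssim\varepsilon^2$ for $\tau\geqslant\tau_\beta$, with $R\asymp\varepsilon^2$ for $\tau=\tau_\beta$. Also $Kn^{-1-\gamma}\lesssim\varepsilon^2$ for $\tau=\tau_\alpha$. From (2.1), (2.2), Lemma 3.2 and Theorem 2.1,
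$$\mathcal U_{n,K}-\int f^2=O_{\mathbb P}\big(\bar\varepsilon^2+\min\{n^{-1/2},\ \bar\varepsilon\|f-1\|_2\}\big).$$
Here $\bar\varepsilon=\varepsilon$ when part (i) or (ii) of Theorem 2.1 applies, and $\bar\varepsilon=n^\eta\varepsilon$ otherwise. This bounds $e_n$. For large $T$, rejecting when $\mathcal U_{n,K}>1+T^2\bar\varepsilon^2/2$ distinguishes $f=1$ from $\|f-1\|_2\geqslant T\bar\varepsilon$, which bounds $\varepsilon_n$.

Part (ii) applies with $\tau=\tau_\beta$ if $a>2$. It also applies if $1<a<2$ and $\sigma\leqslant10$, because then
$$\sigma/\tau_\beta\leqslant5a/(3a+1)\leqslant1+a^2/4 .$$
The second inequality is equivalent to $(a-1)(3a^2+4a-4)\geqslant0$. In both cases $Kn^{-1-\gamma}\leqslant Kn^{-1-a/2}\leqslant R$, so $\tau_\alpha=\tau_\beta$.

For the lower bounds, Lemma 3.7 shows that a constant multiple of $n^{-1/\tau_\beta}$ is undetectable in both classes. If $\tau_\alpha>\tau_\beta$, Lemmata 3.8 and 3.9 show that a constant multiple of $n^{-1/\tau_\alpha}/\log^2n$ is undetectable in $\mathcal P_\alpha$. Now apply (3.10). The bound $e_n\gtrsim n^{-1/2}$ already holds for independent samples: compare the densities $1+t\psi$ and $1+(t+\theta n^{-1/2})\psi$, for small fixed $t,\theta>0$.

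Finally, both classes decrease as $a$ increases, and the exponents are continuous in $a$. Letting $a$ tend to 2 from either side gives the case $a=2$. ∎
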